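\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Cclosed}{\overline{\mathcal{C}}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\BH}{\textnormal{BH}}
\newcommand{\gBH}{\textnormal{gBH}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\title{An exact closure principle for FDR control:\\ characterizing the admissible procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
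\maketitle

\begin{abstract}
The e-closure principle represents every procedure that controls the false discovery rate (FDR) by e-values for the intersection hypotheses, but it does not say which procedures are admissible. We strengthen it to a necessary and sufficient condition for admissibility in an arbitrary statistical model. Procedures may be randomized and are compared almost everywhere under a reference distribution. The condition follows from an exact formula for the largest probability with which a given procedure can be uniformly improved. It extends to general error metrics, and to a post-hoc choice of discovery set, metric and level, where we identify exactly which constraints of the closure are needed. For independent p-values, we give a simple monotone procedure that is admissible. We also prove that, when there are many hypotheses, no symmetric monotone improvement of the Benjamini-Hochberg (BH) procedure is admissible. This includes the closed BH procedure.
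\end{abstract}

\tableofcontents

\section{Introduction}

Closed testing \citep{marcus1976} has long organized the theory of familywise error control. \citet{xu2025a} and \citet{goeman2025} found its counterpart for the false discovery rate (FDR) of \citet{bh1995}: a procedure controls the FDR if and only if it lies in the closure of a collection of e-values. This representation applies to every valid procedure, including the one that never rejects, so it does not tell us when a procedure can still be improved. \citet{sun2026} obtained admissibility results when the inputs are arbitrarily dependent e-values. They note that no general characterization of admissibility is available, and that their results do not cover p-values or independent inputs.

In this paper, we give such a characterization, with no assumptions on the model. Informally, a procedure is admissible exactly when there are priors on the null distributions under which it spends almost all of its error budget, and under which every larger discovery set violates the closure inequality on posterior average.

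\paragraph{Problem setup.} We observe data $X$ in a measurable space $\mathcal X$ and test $K\geq2$ hypotheses $\Hcal_1,\dots,\Hcal_K$, each a set of distributions. Fix $\alpha\in(0,1)$. For nonempty $A\subseteq[K]\coloneqq\{1,\dots,K\}$ and any $S\subseteq[K]$, let
\[
\Hcal_A\coloneqq\bigcap_{i\in A}\Hcal_i,\qquad \FDP_A(S)\coloneqq\frac{|A\cap S|}{|S|\vee1}.
\]
A \emph{procedure} is a set $R\subseteq[K]$ that depends measurably on $X$ and possibly on an independent random seed. Expectations always include the seed. The procedure is \emph{valid} if $\expect_P[\FDP_A(R)]\leq\alpha$ for all $A$ and all $P\in\Hcal_A$. Since $\FDP_A$ increases with $A$, this is ordinary FDR control.

To compare procedures, we fix any probability distribution $\mu$ on $\mathcal X$. ``Almost everywhere'' (a.e.) refers to $X\sim\mu$ together with the seeds. A valid procedure $R$ is \emph{admissible} if every valid $R'$ with $R'\supseteq R$ a.e.\ satisfies $R'=R$ a.e. The competitor $R'$ may use the seed of $R$ and further seeds of its own. In a dominated model, one takes $\mu$ to have the same null sets as the model. For p-values, we take $\mu$ uniform on $[0,1]^K$. We do not assume that $\mu$ dominates the model, and validity is required under all null distributions, including those singular to $\mu$.

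\paragraph{The e-closure principle.} An e-value for $\Hcal_A$ is a nonnegative statistic with expectation at most one under each $P\in\Hcal_A$. An \emph{e-collection} $(E_A)$ consists of one e-value for each $\Hcal_A$, and its closure is
\begin{equation}\label{eq:closure}
\Cclosed\coloneqq\left\{S\subseteq[K]:\ \FDP_A(S)/\alpha\leq E_A\text{ for all }A\right\}.
\end{equation}
\citet[Theorems 1 and 3]{xu2025a} show that $R$ is valid if and only if $R\in\Cclosed$ for some e-collection, and similarly for other error metrics. One can always use the \emph{canonical} e-collection $E_A=\FDP_A(R)/\alpha$. Whether or not it is admissible, $R$ is a maximal element of its canonical closure, as one sees by taking $A=\{j\}$ with $j\notin R$. Admissibility therefore requires a further condition.

\paragraph{Contributions.}
\begin{itemize}
\item Our main result is a necessary and sufficient condition for an FDR controlling procedure to be admissible, in any model (Theorem~\ref{thm:fdr}). The procedures that satisfy it form the minimal complete class. We also determine exactly how often any given procedure can be improved.
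\item We extend the result to general error metrics (Theorem~\ref{thm:general}) and to post-hoc choices (Theorem~\ref{thm:menu}). A post-hoc procedure is admissible if and only if it equals the closure taken over a specific data-dependent family of intersection hypotheses. In exponential families, this family has an explicit formula (Proposition~\ref{prop:expfam}).
\item For independent p-values, we exhibit a monotone admissible procedure (Proposition~\ref{prop:gated}). We then show that, for large $K$, no symmetric monotone procedure containing BH is admissible (Theorem~\ref{thm:bh}). Thus no further monotone refinement of the improvements of \citet{solari2017} and \citet{goeman2026} can reach admissibility in this model.
\end{itemize}

\paragraph{Paper outline.} Section~\ref{sec:gated} presents an admissible procedure whose analysis motivates the general criterion. We prove the criterion for FDR control in Section~\ref{sec:fdr} and for general and post-hoc error metrics in Section~\ref{sec:general}. Section~\ref{sec:extensions} treats exponential families and the role of randomization. Section~\ref{sec:bh} concerns improvements of BH. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

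\section{The gated BH (gBH) procedure}\label{sec:gated}

Let $X=p\in[0,1]^K$ consist of independent p-values, with arbitrary distributions for the non-nulls. We write $\Ical$ for the model in which the null p-values are uniform, and $\Ical^+$ for the model in which they only satisfy $\prob(p_i\leq t)\leq t$ for all $t$.

Let $t_k\coloneqq k\alpha/K$. The BH procedure is defined by
\[
b(p)\coloneqq\max\left(\{0\}\cup\{k\in[K]:p_{(k)}\leq t_k\}\right),\qquad \BH(p)\coloneqq\{i:p_i\leq t_{b(p)}\},
\]
and it makes $b(p)$ discoveries. Let $b_i(p)\geq b(p)$ be the value of $b$ after $p_i$ is replaced by zero. We will use the standard leave-one-out identity \citep[see, e.g.,][]{ferreira2006}:
\begin{equation}\label{eq:loo}
i\in\BH(p)\iff p_i\leq t_{b_i(p)},\qquad\text{and in that case } b(p)=b_i(p).
\end{equation}
It shows that, with null set $A$ and conditionally on the non-null p-values, the FDR of BH equals $\alpha|A|/K$ in $\Ical$ and is at most this in $\Ical^+$.

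For the rest of this section, suppose that $\alpha<1/2$. Let $\BH^+$ denote BH at level $\alpha K/(K-1)$, and let $\lambda\coloneqq1-(1-\alpha)^{1/K}$ be the threshold of \citet{sidak1967}. Define
\[
R^{\gBH}\coloneqq\begin{cases}\BH^+(p)\cup\{i:p_i\leq\lambda\}&\text{if }\min_ip_i\leq\lambda,\\ \emptyset&\text{otherwise.}\end{cases}
\]
This is a variant of the minimally adaptive BH procedure of \citet{solari2017}, which runs $\BH^+$ only when $b(p)\geq1$. It contains BH whenever $\min_ip_i\leq\lambda$.

\begin{proposition}\label{prop:gated}
The gBH procedure is valid and admissible in both $\Ical$ and $\Ical^+$.
\end{proposition}
\begin{proof}
We have $\lambda\leq-\log(1-\alpha)/K\leq2\alpha/(K-1)$, which is the second critical value of $\BH^+$. Suppose that $p_j\leq\lambda$. If another p-value is at most $\lambda$, then $\BH^+$ rejects all such p-values. Otherwise $p_j$ is the smallest p-value. So either $R^\gBH=\BH^+$, or $\BH^+=\emptyset$ and $R^\gBH=\{j\}$.

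Let $A$ be the null set and condition on the non-null p-values. If all of them exceed $\lambda$, a discovery requires some null p-value to be at most $\lambda$, which has probability at most $\alpha$. Otherwise $R^\gBH$ and $\BH^+$ have the same FDP, so the FDR is at most $\alpha|A|/(K-1)\leq\alpha$. This proves validity.

Now let $R'\supseteq R^\gBH$ be valid. Under the uniform global null,
\[
\prob(R'\neq\emptyset)\leq\alpha=\prob(R^\gBH\neq\emptyset).
\]
Hence $R'=\emptyset$ a.e.\ on $\{\min_ip_i>\lambda\}$. Next, let $p_j$ be uniform on $[0,\lambda]$ and let the other p-values be uniform nulls. Both procedures reject $j$, and gBH has FDR exactly $\alpha$. Therefore
\[
\expect[1-1/|R'|]\leq\alpha=\expect[1-1/|R^\gBH|],
\]
which forces $R'=R^\gBH$ a.e.\ on $\{p_j\leq\lambda\}$. These $K+1$ regions cover $[0,1]^K$.
\end{proof}

\paragraph{Why is gBH admissible?} The proof found distributions under which the error budget is exhausted and further discoveries are costly. In general, the budget may be exhausted only in a limit, and a further discovery may lower the FDR under some distributions while raising it under others. We show next that, once both effects are allowed for, every admissible procedure has a certificate of this kind.

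\section{An exact closure principle for FDR control}\label{sec:fdr}

We return to an arbitrary model. A set $\Qcal_A$ of nonnegative measurable functions is a \emph{family of null densities} for $\Hcal_A$ if, for every measurable $f:\mathcal X\to[0,\infty]$,
\begin{equation}\label{eq:determining}
f\text{ equals an e-value for }\Hcal_A\text{ a.e.}\iff\expect_\mu[qf]\leq1\text{ for all }q\in\Qcal_A.
\end{equation}
Taking $f=1$ shows that each $q$ is integrable. If $\mu$ dominates $\Hcal_A$, the densities $dP/d\mu$ for $P\in\Hcal_A$ form such a family. In $\Ical$, so do the probability densities that depend only on $(p_i)_{i\notin A}$. In general, one can use the densities of the effective null of \citet{larsson2025a}. We include the short argument.

\begin{proposition}\label{prop:densities}
For any $\Hcal_A$ and $\mu$, the set of all $q\geq0$ such that $\expect_\mu[qE]\leq1$ for every e-value $E$ for $\Hcal_A$ satisfies \eqref{eq:determining}.
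\end{proposition}
\begin{proof}
Only the implication from right to left needs proof. Let $\mathcal E$ be the set of functions in $L^2(\mu)$ that equal an e-value a.e. It is convex and contains $1$. It contains $h'$ whenever $0\leq h'\leq h\in\mathcal E$. It is also closed: a convergent sequence has an a.e.\ convergent subsequence, and the lower limit of a sequence of e-values is an e-value by Fatou's lemma.

Suppose that $f\geq0$ is bounded and $f\notin\mathcal E$. By separation, there is $g\in L^2(\mu)$ with
\[
\expect_\mu[g_+f]\geq\expect_\mu[gf]>a\coloneqq\sup_{h\in\mathcal E}\expect_\mu[gh]=\sup_{h\in\mathcal E}\expect_\mu[g_+h].
\]
The last equality follows on replacing $h$ by $h\ind\{g>0\}$. Thus $g_+\neq0$ and $a\geq\expect_\mu[g_+]>0$. By monotone convergence, $q=g_+/a$ belongs to the stated set, and $\expect_\mu[qf]>1$. This proves the implication for bounded $f$. For general $f$, apply it to $f\wedge n$ and use Fatou's lemma again.
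\end{proof}

From now on, we fix any families $\Qcal_A$ satisfying \eqref{eq:determining}. A procedure $R'$ then agrees a.e.\ with a valid procedure if and only if
\begin{equation}\label{eq:valid}
\expect_\mu[q\,\FDP_A(R')]\leq\alpha\qquad\text{for all }A\text{ and all }q\in\Qcal_A.
\end{equation}
To see this, apply \eqref{eq:determining} to $\expect[\FDP_A(R')\mid X]/\alpha$, and set $R'=\emptyset$ on the union of the finitely many exceptional null sets.

\paragraph{Priors and slack.} Let $R$ be valid, with canonical e-collection $(E_A)$. A \emph{prior} $\pi$ puts weights $w_j\geq0$ on finitely many pairs $(A_j,q_j)$ with $q_j\in\Qcal_{A_j}$. The weights need not sum to one. Define
\begin{equation}\label{eq:prior}
m_A\coloneqq\sum_{j:A_j=A}w_jq_j,\qquad s(\pi)\coloneqq\sum_jw_j\left(1-\expect_\mu[q_jE_{A_j}]\right).
\end{equation}
Thus $m_A(X)$ is the unnormalized posterior weight of the null set $A$, and the \emph{slack} $s(\pi)\geq0$ is the error budget left unused under $\pi$. We average the inequalities in \eqref{eq:closure} with these weights and record the smallest violation by a larger discovery set:
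\begin{equation}\label{eq:delta}
\Delta_\pi\coloneqq\min_{T\supsetneq R}\ \sum_Am_A\left(\frac{\FDP_A(T)}{\alpha}-E_A\right).
\end{equation}
Finally, let $\ell_i\coloneqq\sum_{A\ni i}m_A$ be the unnormalized local false discovery rate of hypothesis $i$, and define the \emph{margin}
\[
\Gamma_\pi\coloneqq\min_{j\notin R}\ell_j-\frac1{|R|\vee1}\sum_{i\in R}\ell_i.
\]
Both $\Delta_\pi$ and $\Gamma_\pi$ equal $+\infty$ when $R=[K]$.

\begin{theorem}\label{thm:fdr}
Let $R$ be a valid procedure in an arbitrary model.
\begin{enumerate}
\item[(a)] There is an admissible procedure that contains $R$ a.e.
\item[(b)] With the maximum taken over all valid $R'$ that contain $R$ a.e.,
\begin{equation}\label{eq:duality}
\max_{R'}\ \prob_\mu(R'\neq R)=\inf_\pi\Big\{s(\pi)+\expect_\mu\big[(1-\Delta_\pi)_+\big]\Big\}.
\end{equation}
\item[(c)] $R$ is admissible if and only if there are priors $\pi_1,\pi_2,\dots$ such that
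\begin{equation}\label{eq:criterion}
s(\pi_n)\to0\qquad\text{and}\qquad\expect_\mu\big[(1-\Gamma_{\pi_n})_+\big]\to0.
\end{equation}
\end{enumerate}
\end{theorem}

We use the following case of the minimax theorem of \citet{fan1953}. Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space and let $D$ be a nonempty convex set. If $L:C\times D\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_C\inf_DL=\inf_D\max_CL$.

\begin{proof}
Let $\delta_S\coloneqq\prob(R=S\mid X)$. We describe a procedure $R'\supseteq R$ by the functions $\gamma_{S,T}\coloneqq\prob(R=S,R'=T\mid X)$ for $S\subsetneq T$. They belong to
\[
\mathcal G\coloneqq\Big\{\gamma:\ \gamma_{S,T}\geq0\text{ and }\sum_{T\supsetneq S}\gamma_{S,T}\leq\delta_S\text{ a.e., for all }S\Big\}.
\]
Conversely, every $\gamma\in\mathcal G$ arises in this way: when $R=S$, use a new seed to move to $T$ with probability $\gamma_{S,T}/\delta_S$. The set $\mathcal G$ is convex and weak$^*$ compact in a finite product of copies of $L^\infty(\mu)$. Write $D_A(S,T)\coloneqq(\FDP_A(T)-\FDP_A(S))/\alpha$. Condition \eqref{eq:valid} becomes
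\begin{equation}\label{eq:feasible}
\sum_{S\subsetneq T}\expect_\mu\big[q\,\gamma_{S,T}D_A(S,T)\big]\leq1-\expect_\mu[qE_A]\qquad\text{for all }A\text{ and all }q\in\Qcal_A.
\end{equation}

For (a), each constraint in \eqref{eq:feasible} is weak$^*$ closed, and $\gamma=0$ satisfies all of them. The continuous functional $\expect_\mu[|R'|]$ therefore attains its maximum on the feasible set. A valid version of a maximizer is admissible, since any improvement of it would be feasible and have a larger value.

For (b), define
\[
L(\gamma,\pi)\coloneqq s(\pi)+\sum_{S\subsetneq T}\expect_\mu\Big[\gamma_{S,T}\Big(1-\sum_Am_AD_A(S,T)\Big)\Big].
\]
The priors form a convex cone, and $L$ is affine in each argument and weak$^*$ continuous in $\gamma$. If $\gamma$ satisfies \eqref{eq:feasible}, then $\inf_\pi L(\gamma,\pi)$ is attained at $\pi=0$ and equals $\prob_\mu(R'\neq R)$. Otherwise the infimum is $-\infty$, as we can put arbitrarily large weight on a violated constraint. So $\max_\gamma\inf_\pi L$ is the left side of \eqref{eq:duality}.

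For fixed $\pi$, we can maximize over $\gamma$ separately for each $X$ and $S$. We put all the mass $\delta_S$ on a set $T$ with the largest coefficient if that coefficient is positive, and otherwise use no mass. This gives $\max_\gamma L=s(\pi)+\expect_\mu[(1-\Delta_\pi)_+]$. The minimax theorem yields \eqref{eq:duality}.

For (c), part (b) shows that $R$ is admissible if and only if the right side of \eqref{eq:duality} is zero. It remains to compare $\Delta_\pi$ with $\Gamma_\pi$. Let $\bar\ell_S$ be the average of $\ell_i$ over $i\in S$, with $\bar\ell_\emptyset=0$. Then $\sum_Am_A\FDP_A(S)=\bar\ell_S$, and for $T\supsetneq R$,
\begin{equation}\label{eq:average}
\bar\ell_T-\bar\ell_R=\frac1{|T|}\sum_{j\in T\setminus R}(\ell_j-\bar\ell_R).
\end{equation}
The right side is at least $\Gamma_\pi|T\setminus R|/|T|$, and it equals $\Gamma_\pi/(|R|+1)$ for a suitable $T$. Hence, when $R\neq[K]$, we have $\alpha\Delta_\pi=\xi\,\Gamma_\pi$ for some $\xi\in[1/K,1]$. Both quantities are positively homogeneous in $\pi$. Considering the two possible signs separately gives
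\[
(1-\Gamma_{\pi/\alpha})_+\leq K(1-\Delta_\pi)_+,\qquad(1-\Delta_{K\alpha\pi})_+\leq K(1-\Gamma_\pi)_+.
\]
The slack is also homogeneous. So the right side of \eqref{eq:duality} vanishes exactly when \eqref{eq:criterion} holds.
\end{proof}

By (a) and (c), the valid procedures satisfying \eqref{eq:criterion} form a complete class, and none of them can be improved. The margin involves only the $K$ functions $\ell_i$. It asks that each unrejected hypothesis be more likely to be null than the average rejected one.

\begin{example}[Normal means]\label{ex:normal}
Let $X\sim\mathcal N(\theta,I)$ with $\theta\in[0,\infty)^K$, let $\Hcal_i$ state that $\theta_i=0$, and take $\mu=\mathcal N(0,I)$ and $\alpha<1/2$. Let $R$ be gBH applied to $p_i=1-\Phi(X_i)$. Competitors now need to be valid only under Gaussian alternatives, so Proposition~\ref{prop:gated} does not settle admissibility.

Put $z=\Phi^{-1}(1-\lambda)>0$. For $u>z$, let $q_j=\exp(uX_j-u^2/2)$. Give weight $1$ to the pair $([K],1)$ and weight $w=\varepsilon/\Phi(z-u)$ to each pair $([K]\setminus\{j\},q_j)$. The global null contributes no slack. Under $q_j$, the FDR conditional on $X_j\geq z$ is exactly $\alpha$. Hence $s(\pi)\leq K\varepsilon$.

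Here $\ell_i=1+w\sum_{j\neq i}q_j$, so $\Gamma_\pi\geq1$ when $R=\emptyset$. When $R\neq\emptyset$, it consists of the largest observations, and so $\Gamma_\pi\geq w(q'-q'')/K\geq0$, where $q'\geq q''$ are the two largest $q_j$. On this event $\max_jX_j>z$ a.e. As $u\to\infty$, we have a.e.\ that $q''/q'\to0$ and, since $\Phi(z-u)\leq e^{-(u-z)^2/2}$,
\[
wq'\geq\varepsilon\exp\big(u(\max_jX_j-z)\big)\to\infty.
\]
By dominated convergence, $\expect_\mu[(1-\Gamma_\pi)_+]\to0$. As $\varepsilon$ is arbitrary, gBH is admissible in this model too.

The limit in \eqref{eq:criterion} is needed here. The proof of Proposition~\ref{prop:gated} shows that the FDR is strictly below $\alpha$ at every $\theta\neq0$. A prior with zero slack therefore charges only $([K],1)$, and its margin is zero whenever $\emptyset\neq R\neq[K]$.
\end{example}

\section{Admissible closed testing for general error metrics}\label{sec:general}

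Let $F_A(S)\geq0$ be a bounded error metric, possibly depending measurably on $X$, with $F_A(\emptyset)=0$. Validity now means that $\expect_P[F_A(R)]\leq\alpha$ for all $A$ and all $P\in\Hcal_A$. Examples are the $k$-familywise error rate, the per-family error rate and the false discovery exceedance. Define $E_A$, $s(\pi)$ and $\Delta_\pi$ with $F_A$ in place of $\FDP_A$.

\begin{theorem}\label{thm:general}
Parts (a) and (b) of Theorem~\ref{thm:fdr} hold for every such metric. In particular, a valid procedure is admissible if and only if the right side of \eqref{eq:duality} is zero.
\end{theorem}
\begin{proof}
The proofs of \eqref{eq:valid} and of parts (a) and (b) used only that $\FDP_A$ is nonnegative, bounded and zero on the empty set. They apply without change.
\end{proof}

\paragraph{Closure for post-hoc procedures.} \citet{xu2025a} also let the user choose the discovery set, the metric and the level after seeing the data. To treat these choices together, consider a countable set of \emph{claims} $c$ with measurable costs $G_A(c)\in[0,\infty)$ that may depend on $X$. The main example is a triple $c=(S,F,\beta)$ of a discovery set, a metric and a positive rational level, with $G_A(c)=F_A(S)/\beta$. Fixing $F=\FDP$ and $\beta=\alpha$ gives simultaneous FDR control.

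A \emph{menu} $M$ is a set of claims that depends measurably on the data and a seed. It is valid if
\[
E_A\coloneqq\sup_{c\in M}G_A(c)\qquad(\sup\emptyset\coloneqq0)
\]
is an e-value for every $\Hcal_A$. Admissibility is defined by inclusion of menus. As in \eqref{eq:valid}, a menu with $\expect_\mu[qE_A]\leq1$ for all $A$ and $q\in\Qcal_A$ becomes valid after it is emptied on a null set.

For a valid menu, the available increments to $E_A$ are
\[
\Jcal_A\coloneqq\big\{h:\mathcal X\to[0,1]:\ \expect_\mu[qh]\leq1-\expect_\mu[qE_A]\text{ for all }q\in\Qcal_A\big\}.
\]
This set is closed under countable convex combinations, so some $h_A\in\Jcal_A$ maximizes $\mu(h>0)$. Every member of $\Jcal_A$ then vanishes a.e.\ on $Z_A\coloneqq\{h_A=0\}$, which we call the \emph{rigid set} of $E_A$. An \emph{improper prior} is defined like a prior, but may have countably many atoms and infinite total weight. We keep the notation \eqref{eq:prior}.

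\begin{theorem}\label{thm:menu}
Every valid menu is contained a.e.\ in an admissible one. For a valid menu $M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $M$ is admissible.
\item[(b)] $M=\{c:\ G_A(c)\leq E_A\text{ for all }A\text{ with }X\in Z_A\}$ a.e.
\item[(c)] There is an improper prior with finite slack such that
\[
M=\{c:\ G_A(c)\leq E_A\text{ for all }A\text{ with }m_A(X)=\infty\}\quad\text{a.e.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Enumerate the claims and let $W(M)\coloneqq\sum_j2^{-j}\prob_\mu(c_j\in M)$. Starting from $M_0=M$, choose a valid $M_{n+1}\supseteq M_n$ whose value of $W$ is within $2^{-n}$ of the supremum over such menus. By monotone convergence, $\bigcup_nM_n$ has a valid version $M_\infty$. Any valid $M'\supseteq M_\infty$ satisfies $W(M')\leq W(M_\infty)+2^{-n}$ for all $n$. So $M_\infty$ is admissible.

To show that (a) implies (b), let $\widetilde M\supseteq M$ be the right side of (b). If (b) fails, some fixed claim $c$ lies in $\widetilde M\setminus M$ with positive probability. On that event, add $c$ to the menu with probability
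\[
1\wedge\min_{A:\,X\notin Z_A}\frac{h_A(X)}{1+G_A(c)}>0.
\]
If $X\in Z_A$, this leaves $E_A$ unchanged. Otherwise the conditional expectation of the increase in $E_A$ is at most $h_A(X)$. Since $h_A\in\Jcal_A$, the enlarged menu has a valid version, and $M$ is inadmissible.

To show that (b) implies (c), fix $A$ and consider priors whose atoms all have first coordinate $A$. Apply the minimax theorem to $s(\pi)+\expect_\mu[h(\ind_{Z_A}-m_A)]$, with $h$ in the weak$^*$ compact set $\{0\leq h\leq1\}$. This gives
\[
0=\max_{h\in\Jcal_A}\expect_\mu[h\ind_{Z_A}]=\inf_\pi\Big\{s(\pi)+\expect_\mu\big[(\ind_{Z_A}-m_A)_+\big]\Big\}.
\]
For each $n$, choose a prior for which the expression in braces is at most $2^{-n}$, and denote its posterior weight by $m_{A,n}$. Then $\sum_n(1-m_{A,n})_+<\infty$ a.e.\ on $Z_A$, so $\sum_nm_{A,n}=\infty$ there. Adding these priors over $n$ and $A$ gives an improper prior with finite slack and with $Z_A\subseteq\{m_A=\infty\}$ a.e. The right side of (c) therefore lies between $M$ and $\widetilde M=M$.

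To show that (c) implies (a), let $M'\supseteq M$ be valid, with e-values $E'_A\geq E_A$. Both e-values are finite a.e.\ on $\{m_A>0\}$. Summing the validity inequalities for $M'$ over the atoms of the prior gives
\[
\sum_A\expect_\mu\big[m_A(E'_A-E_A);\ m_A>0\big]\leq s(\pi)<\infty,
\]
with $\infty\cdot0=0$. Hence $E'_A=E_A$ a.e.\ on $\{m_A=\infty\}$. Every claim in $M'$ thus satisfies the constraints in (c) and belongs to $M$.
\end{proof}

\begin{remark}
The e-closure principle says that a valid menu is \emph{contained in} the closure over \emph{all} intersection hypotheses. Theorem~\ref{thm:menu} says that it is admissible exactly when it \emph{equals} the closure over those with infinite posterior weight. A claim that is excluded only by the other constraints can always be added with some probability.
\end{remark}

\begin{remark}
Theorems~\ref{thm:fdr}--\ref{thm:menu} do not use that $\Hcal_A$ is an intersection. They also hold when $\Hcal_A$ is the set of distributions whose null set is exactly $A$, as in \citet{xu2025b}.
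\end{remark}

\section{Extensions}\label{sec:extensions}

We give an explicit form of Theorem~\ref{thm:menu} for exponential families. We then show that it often suffices to consider simple competitors.

\paragraph{Exponential families.} Let $\mathcal X=\mathbb R^N$, let $\mu$ be equivalent to Lebesgue measure, and suppose that every null distribution has a density $q_\theta(x)=\exp(\theta^\top x-\psi(\theta))$ with respect to $\mu$. This includes normal means with any known nonsingular covariance. For a valid menu, let
\[
\Lambda_A(x)\coloneqq\sup_{\theta\in\Hcal_A}\frac{q_\theta(x)}{1-\expect_\theta[E_A]},
\]
where division by zero gives $\infty$.

\begin{proposition}\label{prop:expfam}
A valid menu $M$ is admissible if and only if
\[
M=\{c:\ G_A(c)\leq E_A\text{ for all }A\text{ with }\Lambda_A(X)=\infty\}\quad\text{a.e.}
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:menu}, it suffices to show that $Z_A=\{\Lambda_A=\infty\}$ a.e. The function $\Lambda_A$ is convex and lower semicontinuous. So the boundary of $\{\Lambda_A<\infty\}$ is null, and each interior point lies in a ball $B$ on which $\Lambda_A$ is bounded. A small positive multiple of $\ind_B$ belongs to $\Jcal_A$. Countably many such balls cover the interior, so $Z_A\subseteq\{\Lambda_A=\infty\}$ a.e.

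Conversely, almost every $x\notin Z_A$ is a Lebesgue density point of the set $\{h_A\,d\mu/dx\geq\eta\}$ for some rational $\eta>0$. Take a ball $B$ centered at $x$ such that this set fills at least three quarters of it. For each $\theta$, we have $q_\theta\geq q_\theta(x)$ on at least half of $B$. Hence
\[
1-\expect_\theta[E_A]\geq\expect_\mu[q_\theta h_A]\geq q_\theta(x)\,\eta\,\mathrm{vol}(B)/4,
\]
which shows that $\Lambda_A(x)<\infty$.
\end{proof}

\paragraph{One discovery at a time.} In any model, an inadmissible FDR controlling procedure $R$ has an improvement that never adds more than one discovery. Let $R'$ be any improvement. When $R'\neq R$, add one uniformly chosen element of $R'\setminus R$ to $R$ with probability
\[
\frac{(|R|+1)\,|R'\setminus R|}{K|R'|}\leq1.
\]
By \eqref{eq:average} with $\ind\{i\in A\}$ in place of $\ell_i$, the expected change in $\FDP_A$ is $(\FDP_A(R')-\FDP_A(R))/K$. The new FDR is therefore a convex combination of those of $R$ and $R'$, and \eqref{eq:valid} holds.

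\paragraph{Derandomization.} For independent uniform nulls, Theorem~\ref{thm:fdr} also characterizes admissibility among deterministic procedures. The proof adapts the extreme point method for functions with given marginals of \citet{gutmann1991}.

\begin{proposition}
In $\Ical$, a deterministic valid procedure that is inadmissible for FDR control has a deterministic improvement.
\end{proposition}
\begin{proof}
Let $R'$ improve $R$, and put $\nu_S(p)=\prob(R'=S\mid p)$. Consider all measurable probability vectors $(\tilde\nu_S(p))_S$ that are supported on $\{S\supseteq R(p)\}$ a.e.\ and satisfy $\int\tilde\nu_S\,dp_i=\int\nu_S\,dp_i$ a.e., for every $i$ and $S$. They form a nonempty, convex, weak$^*$ compact set, which has an extreme point $\tilde\nu$.

Suppose that two components $\tilde\nu_S$ and $\tilde\nu_T$ both exceed $\eta>0$ on a set $B$ of positive measure. Choose an axis-parallel cube in which $B$ has density greater than $1-2^{-K}$. Split it into $2^K$ equal cubes $Q+av$, where $v\in\{0,1\}^K$ and $a$ is half the side length. Then $B_0=Q\cap\bigcap_v(B-av)$ has positive measure. The function $g=\sum_v(-1)^{v_1+\dots+v_K}\ind_{B_0+av}$ is supported in $B$ and integrates to zero along each coordinate. Changing $(\tilde\nu_S,\tilde\nu_T)$ by $\pm\eta(g,-g)$ contradicts extremality.

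So $\tilde\nu$ describes a deterministic $R''\supseteq R$. For each nonempty null set and almost all values of the non-null p-values, it has the same conditional FDR as $R'$. It therefore has a valid version by \eqref{eq:valid}. Finally, $\expect_\mu[|R''|]=\expect_\mu[|R'|]>\expect_\mu[|R|]$.
\end{proof}

\section{Monotone improvements of BH}\label{sec:bh}

Call a procedure based on p-values \emph{monotone} if, for each value of the seed, $r(p)\coloneqq|R(p)|$ is symmetric in the p-values and nonincreasing in each of them. The gBH procedure is monotone and admissible, but it does not always contain BH. By Theorem~\ref{thm:fdr}(a), some admissible procedure contains BH. We now show that the three properties cannot be combined.

\begin{theorem}\label{thm:bh}
For every $\alpha\in(0,1)$ there is $K(\alpha)$ such that the following holds for all $K\geq K(\alpha)$, in each of the models $\Ical$ and $\Ical^+$. Every valid monotone procedure with $R(p)\supseteq\BH(p)$ for all $p$ is inadmissible.
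\end{theorem}

Minimally adaptive BH \citep{solari2017} and closed BH \citep{goeman2026} satisfy these hypotheses, as does every valid monotone improvement of either.

In view of Theorem~\ref{thm:fdr}, we look for a region of the data that is reached only by distributions with slack. Fix $R$ as in Theorem~\ref{thm:bh}. For $1\leq n<K$, let $\prob_n$ be the Dirac-uniform configuration \citep[see][]{finner2009}, in which $n$ non-null p-values are zero and the others are uniform nulls. Under $\prob_n$, the FDPs of $R$ and BH are $1-n/r$ and $1-n/b$. Writing $d\coloneqq1/b-1/r\geq0$, we get
\begin{equation}\label{eq:du}
\expect_n[1-n/r]=\frac{\alpha(K-n)}K+n\,\expect_n[d],\qquad\text{and hence}\qquad\expect_n[d]\leq\frac\alpha K.
\end{equation}
Call $k\in[K]$ \emph{full} if $r(p)=K$ almost surely for every $p\in[0,1)^K$ with $p_{(k)}<t_k$. The index $K$ is full because $R$ contains BH.

\begin{proposition}\label{prop:necessary}
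If $R$ is admissible and $k$ is not full, then $\expect_n[d\,\ind\{b\geq k\}]=\alpha/K$ for some $n\in[k]$.
\end{proposition}
\begin{proof}
First, $r(p)=0$ almost surely whenever $b(p)=0$. Indeed, BH has FDR exactly $\alpha$ under the uniform global null, so this holds for almost every such $p$. The set $\{b=0\}$ is relatively open and its points have positive coordinates, so monotonicity extends the statement to all of it.

Suppose that the conclusion fails. By \eqref{eq:du},
\[
\rho\coloneqq\min_{n\in[k]}\big(\alpha/K-\expect_n[d\,\ind\{b\geq k\}]\big)\in(0,\alpha/K].
\]
Consider the box
\[
B\coloneqq(t_k-\eta,t_k)^k\times(1-\eta,1)^{K-k},\qquad0<\eta\leq\frac{\rho}{K+1}\wedge(1-\alpha).
\]
Since $k$ is not full and $R$ is monotone, we can take $\eta$ so small that $r(p)<K$ with positive probability at every $p\in B$.

Fix a null set $A$ with $\emptyset\neq A\neq[K]$. Condition on the non-null p-values, and suppose that each lies in the corresponding side of $B$. We claim that the conditional FDR satisfies
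\begin{equation}\label{eq:room}
\FDR(R)\leq\alpha-\rho+K\eta\leq\alpha-\eta.
\end{equation}
Let $T=[k]\setminus A$ and $n=|T|$. If $n=0$, all non-null p-values exceed $\alpha$, so BH rejects only nulls. Then
\[
\FDR(R)\leq\prob(b\geq1)=\FDR(\BH)\leq\alpha-\alpha/K,
\]
which gives \eqref{eq:room}.

Suppose that $n\geq1$. Take independent uniform variables $v_i$ for $i\notin T$, and generate each null $p_i$ from $v_i$ by its quantile function, so that $v_i\leq p_i$. Put $v_i=0$ for $i\in T$. Up to a permutation, $v$ has law $\prob_n$. We can have $v_i>p_i$ only at a non-null coordinate with $p_i>1-\eta\geq\alpha$. Hence $b(v)\geq b(p)$ always, and $r(v)\geq r(p)$ outside an event of probability at most $K\eta$.

Let $G=\{b(p)\geq k\}$. On $G$, we have $T\subseteq\BH(p)\subseteq R(p)$, so $\FDP_A(R)\leq1-n/r(p)$. Off $G$, we have $\BH(p)\subseteq A$, so $\FDP_A(R)\leq\ind\{b(p)\geq1\}=\FDP_A(\BH(p))$. Therefore
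\begin{equation}\label{eq:split}
\FDR(R)\leq K\eta+\expect\big[(1-n/r(v))\ind_G\big]+\expect\big[\FDP_A(\BH(p))\ind_{G^c}\big].
\end{equation}
For $i\in A$, the pair $(b_i(p),b_i(v))$ is independent of $(p_i,v_i)$. By \eqref{eq:loo},
\begin{align*}
\expect\big[\FDP_A(\BH(p))\ind_{G^c}\big]
&=\sum_{i\in A}\expect\left[\frac{\ind\{p_i\leq t_{b_i(p)}\}}{b_i(p)}\ind\{b_i(p)<k\}\right]\\
&\leq\frac\alpha K\sum_{i\in A}\prob(b_i(p)<k)\\
&=\sum_{i\in A}\expect\left[\frac{\ind\{v_i\leq t_{b_i(v)}\}}{b_i(v)}\ind\{b_i(p)<k\}\right]\\
&\leq\expect\big[(1-n/b(v))\ind_{G^c}\big].
\end{align*}
The last inequality applies \eqref{eq:loo} to $v$ and uses that $b_i(p)<k$ implies $G^c$. We substitute this into \eqref{eq:split} and use $G\subseteq\{b(v)\geq k\}$ to obtain
\[
\FDR(R)\leq K\eta+\frac{\alpha(K-n)}K+n\,\expect_n[d\,\ind\{b\geq k\}]\leq K\eta+\alpha-n\rho.
\]
This proves \eqref{eq:room}.

Now let $R'$ reject everything with probability $\eta$ when $p\in B$, and let $R'=R$ otherwise. For $\emptyset\neq A\neq[K]$, the conditional FDR changes only in the situation covered by \eqref{eq:room}, and then by at most $\eta$. For $A=[K]$ it does not change, because $R\neq\emptyset$ on $B$. So $R'$ is a valid improvement, which is a contradiction.
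\end{proof}

In $\Ical$, the improvement can reject everything on $B$ without a coin toss, since $B$ has conditional probability at most $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:bh}]
Suppose that admissible procedures of this kind exist along a sequence $K\to\infty$. We apply Proposition~\ref{prop:necessary} at two indices and show that the conclusions are incompatible.

Under $\prob_n$, $b$ equals $n$ plus the number of null p-values that are at most $t_b$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $b=n+(K-n)\alpha b/K+O_P(\sqrt K)$ uniformly in $n$. Thus, uniformly in $n$,
\begin{equation}\label{eq:lln}
b/K-g(n/K)\to0\text{ in probability},\qquad g(x)\coloneqq\frac{x}{1-\alpha+\alpha x}.
\end{equation}
The function $g$ is continuous and strictly increasing, and $g(1-\alpha)=1/(1+\alpha)>1-\alpha$.

Let $k_0$ be the largest index that is not full, or zero if there is none. Under each $\prob_n$, we have $r=K$ almost surely on $\{b>k_0\}$. It follows that
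\begin{equation}\label{eq:k0}
\liminf k_0/K\geq g(1-\alpha).
\end{equation}
Otherwise, there would be $x\in(0,1-\alpha)$ and a subsequence along which $\limsup k_0/K<g(x)$. By \eqref{eq:lln}, the FDR under $\prob_{\lfloor xK\rfloor}$ would then tend to $1-x>\alpha$.

Proposition~\ref{prop:necessary} gives $n_0\leq k_0$ with $\expect_{n_0}[d\,\ind\{b\geq k_0\}]=\alpha/K$. By \eqref{eq:du}, the FDR under $\prob_{n_0}$ equals $\alpha$, and
\begin{equation}\label{eq:frozen}
r=b\quad\prob_{n_0}\text{-almost surely on }\{b<k_0\}.
\end{equation}
That FDR is at most $1-n_0/K$, so $n_0\leq(1-\alpha)K$. Also $d\leq1/k_0$ on $\{b\geq k_0\}$, so $\prob_{n_0}(b\geq k_0)\geq\alpha k_0/K$, which is bounded away from zero. With \eqref{eq:lln} and \eqref{eq:k0}, this shows that $n_0/K\to1-\alpha$. In particular, $n_0<k_0$ for large $K$.

Monotonicity transfers \eqref{eq:frozen} to smaller $n$. For every $n\in[n_0]$,
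\begin{equation}\label{eq:cap}
r\leq n_0\vee b\quad\prob_n\text{-almost surely on }\{b<k_0\}.
\end{equation}
To see this, let $\tilde p$ be obtained by setting the $n_0$ smallest p-values to zero. On this event, $b(\tilde p)=n_0\vee b(p)<k_0$. The law of the ordered vector $\tilde p$ is absolutely continuous with respect to that of the ordered p-values under $\prob_{n_0}$. So \eqref{eq:frozen} gives $r(p)\leq r(\tilde p)=b(\tilde p)$ almost surely.

Finally, fix $\kappa\in(0,1-\alpha)$ with $1/\kappa-1/(1-\alpha)<\alpha$, and let $k=\lfloor\kappa K\rfloor$. For large $K$, we have $k<n_0$, and $k$ is not full. Indeed, under $\prob_{n_0}$ all null p-values lie in $(\alpha,1)$ with positive probability, and then $p_{(k)}=0$ while $r=b=n_0<K$ by \eqref{eq:frozen}. Proposition~\ref{prop:necessary} therefore gives $n\leq k$ with $\expect_n[d\,\ind\{b\geq k\}]=\alpha/K$. By \eqref{eq:cap}, we have $d\leq1/k-1/n_0$ on $\{k\leq b<k_0\}$. Hence
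\[
\alpha\leq\frac Kk-\frac K{n_0}+\frac K{k_0}\,\prob_n(b\geq k_0).
\]
Since $g(n/K)\leq g(\kappa)<g(1-\alpha)$, the last term tends to zero by \eqref{eq:lln} and \eqref{eq:k0}. The right side thus tends to $1/\kappa-1/(1-\alpha)<\alpha$, which is a contradiction.
\end{proof}

\begin{remark}
Some lower bound on $K$ is necessary. For $K=2$ and $\alpha<1/2$, minimally adaptive BH is admissible. The argument of Proposition~\ref{prop:gated} rules out an improvement on $\{b=0\}$ and on each set $\{p_j\leq\alpha/2\}$, and everywhere else the procedure already rejects both hypotheses.
\end{remark}

\section{Related work}\label{sec:related}

Three lines of research are closest to this paper.

\paragraph{Closed testing and admissibility.} \citet{goeman2021} related the admissibility of simultaneous FDP bounds to that of local tests. The e-closure principle of \citet{xu2025a} and \citet{goeman2025} was developed further in the merged paper of \citet{xu2025b}. \citet{bai2026} extend it to general decision problems and improve procedures by spending unused budget. They point out that representation and admissibility are separate questions, and they prove admissibility results for conformal risk control.

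The closest work is \citet{sun2026}. For arbitrarily dependent e-values, they show that closures of weighted means form a complete class and that those without constant terms are admissible. Our condition is both necessary and sufficient, and it covers every model and general error metrics. The notions of admissibility differ, however. They compare deterministic procedures pointwise, whereas we compare almost everywhere and allow randomization, which can give strict gains in their model \citep{xu2023}. Their theorems are therefore not special cases of ours.

\paragraph{Duality and priors.} Certifying admissibility by a sequence of unnormalized priors is an idea of \citet{blyth1951} and \citet{stein1955}. Theorem~\ref{thm:fdr} is a counterpart of their results for inclusion of discovery sets under error constraints. \citet{rosset2022} use infinite linear programming to maximize a specified power criterion in multiple testing, and averages of local false discovery rates underlie the oracle rule of \citet{suncai2007}.

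For a single hypothesis with a reference measure, \citet{larsson2025b} prove that every e-variable is dominated by an admissible one. \citet{ramdas2026b} uses exactness and diffuse nulls as sufficient conditions for admissibility of an e-value. The division of $\mathcal X$ into $Z_A$ and its complement is a form of the decomposition of \citet{brannath1999} for convex sets of nonnegative random variables.

\paragraph{Improving BH.} \citet{solari2017} showed that BH is inadmissible, and \citet{goeman2026} obtained a further uniform improvement of BH through e-closure. \citet{ramdas2026a} improves FDR procedures by using the slack in their validity proofs. These papers construct particular improvements. Theorem~\ref{thm:bh} concerns all monotone improvements at once.

\section{Conclusion}\label{sec:conclusion}

We have strengthened the e-closure principle from a characterization of the valid procedures to a characterization of the admissible ones. The result holds in any model, for general error metrics, and with post-hoc choices. Under independence, a simple monotone procedure is admissible, yet for large $K$ no monotone procedure containing BH is.

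Two questions remain open. We do not know whether Theorem~\ref{thm:bh} holds when competitors must also be valid under positive regression dependence. We also do not have a general criterion for pointwise admissibility among deterministic procedures in undominated models.

\begin{thebibliography}{99}
\small

\bibitem[Bai and Ramdas(2026)]{bai2026}
T.~Bai and A.~Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57, 1995.

\bibitem[Blyth(1951)]{blyth1951}
C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22, 1951.

\bibitem[Brannath and Schachermayer(1999)]{brannath1999}
W.~Brannath and W.~Schachermayer. A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.

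\bibitem[Fan(1953)]{fan1953}
K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.

\bibitem[Ferreira and Zwinderman(2006)]{ferreira2006}
J.~A. Ferreira and A.~H. Zwinderman. On the Benjamini--Hochberg method. \emph{Ann. Statist.}, 34, 2006.

\bibitem[Finner et~al.(2009)]{finner2009}
H.~Finner, T.~Dickhaus, and M.~Roters. On the false discovery rate and an asymptotically optimal rejection curve. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Goeman(2026)]{goeman2026}
J.~Goeman. A uniform improvement of the Benjamini-Hochberg procedure via e-closure. arXiv:2606.01854, 2026.

\bibitem[Goeman et~al.(2021)]{goeman2021}
J.~Goeman, J.~Hemerik, and A.~Solari. Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Goeman et~al.(2025)]{goeman2025}
J.~Goeman, R.~de~Heide, and A.~Solari. The e-partitioning principle of false discovery rate control. arXiv:2504.15946, 2025.

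\bibitem[Gutmann et~al.(1991)]{gutmann1991}
S.~Gutmann, J.~H.~B. Kemperman, J.~A. Reeds, and L.~A. Shepp. Existence of probability measures with given marginals. \emph{Ann. Probab.}, 19, 1991.

\bibitem[Larsson et~al.(2025a)]{larsson2025a}
M.~Larsson, A.~Ramdas, and J.~Ruf. The numeraire e-variable and reverse information projection. \emph{Ann. Statist.}, 53, 2025.

\bibitem[Larsson et~al.(2025b)]{larsson2025b}
M.~Larsson, A.~Ramdas, and J.~Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, 2025.

\bibitem[Marcus et~al.(1976)]{marcus1976}
R.~Marcus, E.~Peritz, and K.~R. Gabriel. On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika}, 63, 1976.

\bibitem[Ramdas(2026a)]{ramdas2026a}
A.~Ramdas. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

\bibitem[Ramdas(2026b)]{ramdas2026b}
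A.~Ramdas. Truthful and admissible principal--agent testing with nuisance parameters. arXiv:2610.41283, 2026.

\bibitem[Rosset et~al.(2022)]{rosset2022}
S.~Rosset, R.~Heller, A.~Painsky, and E.~Aharoni. Optimal and maximin procedures for multiple testing problems. \emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem[\v{S}id\'ak(1967)]{sidak1967}
Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

\bibitem[Solari and Goeman(2017)]{solari2017}
A.~Solari and J.~Goeman. Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. \emph{Biom. J.}, 59, 2017.

\bibitem[Stein(1955)]{stein1955}
C.~Stein. A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.}, 26, 1955.

\bibitem[Sun and Wang(2026)]{sun2026}
L.~Sun and R.~Wang. Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380, 2026.

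\bibitem[Sun and Cai(2007)]{suncai2007}
W.~Sun and T.~T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.}, 102, 2007.

\bibitem[Xu and Ramdas(2023)]{xu2023}
Z.~Xu and A.~Ramdas. More powerful multiple testing under dependence via randomization. arXiv:2305.11126, 2023.

\bibitem[Xu et~al.(2025a)]{xu2025a}
Z.~Xu, L.~Fischer, and A.~Ramdas. Bringing closure to FDR control: beating the e-Benjamini-Hochberg procedure. arXiv:2504.11759, 2025.

\bibitem[Xu et~al.(2025b)]{xu2025b}
Z.~Xu, A.~Solari, L.~Fischer, R.~de~Heide, A.~Ramdas, and J.~Goeman. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517, 2025.

\end{thebibliography}
\end{document}
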